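# On the trade-off between communication and computation in parallel proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent system of $N$ monotone equations in a Hilbert space, with one processor per equation. The processors exchange data $K$ times, and each evaluates its operator $\tau$ times before every exchange. For 1-Lipschitz operators and a solution within unit distance of the initial point, a strongly convergent projection-proximal method reduces the largest residual to $O(K^{-1}+K^{-1/2}\tau^{-1/4})$, uniformly in $N$. In infinite dimensions, no method, even a randomized one, improves this order once $N\ge 10^7K^3\tau$. For the root mean square residual, the optimal order is $K^{-1}+(K\tau)^{-1/2}$ for every $N\ge2$.

*Keywords:* monotone operator, proximal point method, parallel computation, communication complexity, lower bound.

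*Mathematics Subject Classifications:* 47H05, 47J25, 65J15, 65Y05, 68Q17.

## 1. Introduction

Convex feasibility problems, common fixed point problems and inverse problems with several data sets lead to systems

$$A_i(x)=0,\qquad i=\overline{1,N}. \tag{1}$$

Throughout, $H$ is a real Hilbert space, the operators $A_i:H\to H$ are continuous and monotone, and the solution set $S$ is nonempty. The initial point is $z_0$, and $R\ge\operatorname{dist}(z_0,S)$.

Rockafellar's proximal point algorithm [2] may fail to converge in norm [3]. Solodov and Svaiter [4] repaired this by adding a projection. Anh and Chung [1] gave two strongly convergent parallel methods for (1), both of which exchange data after every proximal step. For their projection method, estimates (7) and (8) of [1] give a best residual of order $R/\sqrt K$ after $K$ exchanges, independently of $N$.

Faster rates are known in special cases. For one Lipschitz equation, anchoring gives the order $R/K$ [5, 6]. The same order follows from Nesterov's minimax scheme [7, Section 2.3] when all resolvents are projections. The use of local work to save communication has been studied for convex minimization [8, 9] and for sums of operators under strong and inverse-strong monotonicity [10]. Applied to a regularized form of (1), the latter approach controls a mean square residual, so it loses a factor $\sqrt N$ for the largest residual. We know of no earlier rate better than $R/\sqrt K$ for the largest residual that holds for general monotone systems uniformly in $N$.

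Our purpose is to determine how far computation can replace communication. Suppose that the operators are 1-Lipschitz, $H$ is infinite-dimensional, and each processor makes $\tau$ evaluations per exchange. We prove that the best possible guarantees have the orders

$$\max_i\|A_i(x)\|\asymp R\Big(\frac1K+\frac1{K^{1/2}\tau^{1/4}}\Big)\qquad (N\ge10^7K^3\tau), \tag{2}$$

$$\Big(\frac1N\sum_i\|A_i(x)\|^2\Big)^{1/2}\asymp R\Big(\frac1K+\frac1{K^{1/2}\tau^{1/2}}\Big)\qquad (N\ge2). \tag{3}$$

All implied constants are absolute, and the upper bound in (2) holds for every $N$.

The main result is (2). Let $M=K\tau$ be the number of evaluations per processor. Up to constants, accuracy $\varepsilon$ in every equation can be guaranteed for all $N$ exactly when

$$K\gtrsim R/\varepsilon\qquad\text{and}\qquad KM\gtrsim (R/\varepsilon)^4 .$$

Thus communication can be reduced quadratically, but each factor saved costs the same factor in computation. By (3), the same reduction is free for the mean square residual. The gap arises because averages of approximate zeros of a monotone operator need not be equally good approximate zeros.

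Sections 2 and 3 present and analyze the two methods. Section 4 proves the matching lower bounds.

## 2. Parallel projection-proximal point method with corrections

We first fix some notation. Put $J_i=(I+A_i)^{-1}$ and $\varrho_i(x)=\|x-J_ix\|$. The map $I-J_i$ is firmly nonexpansive and has the same zeros as $A_i$ (see [11]). Since $A_i(J_ix)=x-J_ix$, we have

$$\|A_i(x)\|\le2\varrho_i(x)\quad\text{if $A_i$ is 1-Lipschitz.} \tag{4}$$

Let $W(z,x)=\{u\in H:\langle u-x,z-x\rangle\le0\}$. Then $W(z,z)=H$ and $\operatorname{dist}(z,W(z,x))=\|x-z\|$. The next lemma is the basic step of [4].

**Lemma 2.1.** *Let $C$ be closed and convex, $S\subset C\cap W(z,x)$, and $x^+=P_{C\cap W(z,x)}(z)$. Then $S\subset W(z,x^+)$ and*

$$\|x-z\|^2+\|x^+-x\|^2\le\|x^+-z\|^2\le\operatorname{dist}(z,S)^2 .$$

*Proof.* The inclusion follows from the variational characterization of the projection. The first inequality restates $x^+\in W(z,x)$. The second holds because we project onto a set containing $S$. ∎

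Our method runs in stages. During a stage, each processor accumulates the differences between the common iterates and its own proximal points, and adds this sum to the centre of its next subproblem. These corrections resemble the multipliers in Spingarn's method [12].

**Algorithm 2.1.** *Fix an integer $m\ge1$ and put $\lambda=m^2$. At stage $n\ge0$, set $x_0=z_n$ and $v_0^i=0$.*

- *For $k=0,\dots,m-1$, find in parallel points $y_k^i$ such that*

$$\|\lambda A_i(y_k^i)+y_k^i-x_k-v_k^i\|\le\tfrac14\|x_k-y_k^i\|. \tag{5}$$

  *Exchange the pairs $(y_k^i,A_i(y_k^i))$ and compute*

$$H_k=\{u:\langle A_i(y_k^i),u-y_k^i\rangle\le0,\ i=\overline{1,N}\},$$

$$x_{k+1}=P_{H_k\cap W(z_n,x_k)}(z_n),\qquad v_{k+1}^i=v_k^i+x_{k+1}-y_k^i. \tag{6}$$

- *Put $\hat x_n=\frac1m\sum_{k=1}^m x_k$ and $C_n=W(z_n,x_m)$.*

- *Finish the stage with*

$$d_n=\operatorname{dist}(z_n,C_n),\qquad z_{n+1}=P_{C_n\cap W(z_0,z_n)}(z_0). \tag{7}$$

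Condition (5) can always be met, since the exact resolvent makes its left side zero. The projection in (6) is a quadratic program with $N+1$ dual variables. It is more expensive than the projection onto two half-spaces in [1], but it requires no operator evaluation.

**Lemma 2.2.** *At every stage, $S\subset C_n$, $\|\hat x_n-z_n\|\le d_n$, and*

$$\max_i\varrho_i(\hat x_n)\le 10\,d_n/m .$$

*Proof.* Monotonicity gives $S\subset H_k$. Put $D=d_n=\|x_m-z_n\|$. By Lemma 2.1, the stage is well defined, $S\subset C_n$, and

$$\|x_k-z_n\|\le D,\qquad \sum_{k<m}\|\Delta_k\|^2\le D^2,\qquad\text{where }\Delta_k=x_{k+1}-x_k .$$

In particular, $\|\hat x_n-z_n\|\le D$.

Fix $i$, omit it from the notation, and set

$$r_k=x_k-y_k,\qquad g_k=\lambda A(y_k),\qquad e_k=g_k-r_k-v_k. \tag{8}$$

Then $\|e_k\|\le\|r_k\|/4$, and

$$v_{k+1}-v_k=r_k+\Delta_k,\qquad v_{k+1}=g_k-e_k+\Delta_k .$$

Since $x_{k+1}\in H_k$, we have $\langle g_k,r_k+\Delta_k\rangle\le0$. Therefore

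$$\begin{aligned}
\|v_{k+1}\|^2-\|v_k\|^2&=2\langle v_{k+1},r_k+\Delta_k\rangle-\|r_k+\Delta_k\|^2\\
&\le\|\Delta_k-e_k\|^2-\|r_k+e_k\|^2\\
&\le2\|\Delta_k\|^2-\tfrac7{16}\|r_k\|^2 .
\end{aligned}$$

Summation gives $\|v_k\|\le\sqrt2D$ and $\|r_k\|\le2.2D$. Hence $\|g_k\|\le5D$ and $\|y_k-\hat x_n\|\le5D$.

Let $p=J\hat x_n$ and $a=\|\hat x_n-p\|$. As $A(p)=\hat x_n-p$, monotonicity yields

$$\langle\hat x_n-p,y_k-p\rangle\le\langle A(y_k),y_k-p\rangle\le\frac{5D(5D+a)}{m^2}.$$

By (6), the mean of $y_0,\dots,y_{m-1}$ is $\hat x_n-v_m/m$. Averaging over $k$ and writing $t=D/m$, we obtain $a^2\le7at+25t^2$. Thus $a\le10t$. ∎

**Theorem 2.1.** *The sequences $z_n$ and $\hat x_n$ converge strongly to $P_S(z_0)$. After $b$ stages, that is, after $K=mb$ exchanges, let $\hat x$ be a point $\hat x_n$, $n<b$, with the smallest $d_n$. Then*

$$\max_i\varrho_i(\hat x)\le\frac{10R}{\sqrt{mK}} .$$

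*In particular, the choice $m=K$ gives the bound $10R/K$.*

*Proof.* Apply Lemma 2.1 to (7). Since $d_n\le\|z_{n+1}-z_n\|$, we get

$$\sum_nd_n^2\le R^2,\qquad\|z_n-z_0\|\le\|P_S(z_0)-z_0\|. \tag{9}$$

The estimate now follows from Lemma 2.2.

That lemma also gives $\hat x_n-z_n\to0$ and $\varrho_i(z_n)\to0$. By demiclosedness of $I-J_i$, every weak cluster point of $z_n$ belongs to $S$. By (9), it must be $P_S(z_0)$. Hence $z_n-z_0$ converges weakly to $P_S(z_0)-z_0$, and (9) shows that the norms converge as well. The convergence is therefore strong. ∎

It remains to bound the cost of (5). We use the fast extragradient method of Lee and Kim [6] and reproduce its short analysis.

**Lemma 2.3.** *If $A_i$ is 1-Lipschitz and $\lambda$ is a positive integer, then a point satisfying (5), together with its image under $A_i$, can be computed with at most $40\lambda$ evaluations.*

*Proof.* The map $F(y)=\lambda A_i(y)+y-x_k-v_k^i$ is 1-strongly monotone and has a zero $y^*$. The map $G=F/(1+\lambda)$ is 1-Lipschitz. Starting from $w_0=x_k$, put

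$$w_{j+1/2}=\frac{w_0+j(w_j-G(w_j))}{j+1},\qquad w_{j+1}=\frac{w_0+jw_j}{j+1}-G(w_{j+1/2}).$$

Write $G_j=G(w_j)$ and $\beta_j=(j+1)\langle (j+1)G_{j+1}-jG_j,G(w_{j+1/2})\rangle$. Monotonicity at $w_j,w_{j+1}$ and the Lipschitz inequality at $w_{j+1/2},w_{j+1}$ give, respectively,

$$(j+1)\langle G_{j+1},w_{j+1}-w_0\rangle-j\langle G_j,w_j-w_0\rangle\le-\beta_j,$$

$$(j+1)^2\|G_{j+1}\|^2-j^2\|G_j\|^2\le2\beta_j .$$

Thus $\frac{j^2}2\|G_j\|^2+j\langle G_j,w_j-w_0\rangle\le0$ for all $j$. Since $\langle G_j,w_j-y^*\rangle\ge0$, it follows that

$$\|F(w_j)\|\le\frac{2(1+\lambda)}j\|w_0-y^*\|\le\frac{2(1+\lambda)}j\big(\|w_0-w_j\|+\|F(w_j)\|\big).$$

For $j=10(1+\lambda)$ this is (5). As $w_{1/2}=w_0$, we have used $2j\le40\lambda$ evaluations. ∎

## 3. Parallel averaging-proximal point method

For the mean square residual, the smaller parameter $\lambda=m$ suffices. We replace (6) by an inexact step of Spingarn's method [12, 13] and keep the outer projection (7).

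On $H^N$ we use the inner product $\langle y,w\rangle=\frac1N\sum_i\langle y^i,w^i\rangle$ and identify $H$ with the constant tuples. We write $\bar y=\frac1N\sum_iy^i$ and $y'=y-\bar y$.

**Algorithm 3.1.** *Fix an integer $m\ge1$ and put $\lambda=m$. At stage $n\ge0$, set $x_0=z_n$ and $v_0=0\in H^N$.*

- *For $k=0,\dots,m-1$, find points satisfying (5) in parallel and exchange the results. With the notation (8), compute*

$$x_{k+1}=x_k-\bar g_k,\qquad v_{k+1}=v_k+\bar y_k-y_k .$$

- *Put $\hat x_n=\frac1m\sum_{k<m}\bar y_k$, $\ q_k=\|v_k\|^2+\frac7{16}\sum_{j<k}\|r_j\|^2$, and*

$$C_n=\{u:\|x_k-u\|^2+q_k\le\|z_n-u\|^2,\ k=\overline{1,m}\}.$$

- *Finish the stage with (7).*

The inequalities defining $C_n$ are affine in $u$, so $C_n$ is closed and convex.

**Lemma 3.1.** *At every stage, $S\subset C_n$, $\|\hat x_n-z_n\|\le6d_n$, and*

$$\Big(\frac1N\sum_i\varrho_i(\hat x_n)^2\Big)^{1/2}\le10\,d_n/m .$$

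*Proof.* We have $\bar v_k=0$, $\bar g_k=\bar r_k+\bar e_k$ and $v_{k+1}=v_k+r_k'$. For any $u\in H$, expansion gives

$$2\langle\bar g_k,\bar y_k-u\rangle=\|x_k-u\|^2-\|x_{k+1}-u\|^2+\|\bar e_k\|^2-\|\bar r_k\|^2,$$

$$2\langle g_k',y_k'\rangle=\|v_k\|^2-\|v_{k+1}\|^2-\|r_k'\|^2-2\langle e_k',r_k'\rangle .$$

Adding these identities, using $\|e_k\|\le\|r_k\|/4$ and summing, we find

$$2\sum_{j<k}\langle g_j,y_j-u\rangle+\|x_k-u\|^2+q_k\le\|z_n-u\|^2. \tag{10}$$

For $u\in S$ the sum is nonnegative, so $S\subset C_n$.

Let $D^2=\max_{k\le m}(\|x_k-z_n\|^2+q_k)$. For a maximizing $k$ and any $u\in C_n$,

$$D^2\le2\langle x_k-z_n,u-z_n\rangle\le2D\|u-z_n\|.$$

Hence $D\le2d_n$. The definition of $D$ also gives $\|v_k\|\le D$ and $\|r_k\|\le1.6D$. Consequently $\|g_k\|\le3D$ and $\|\hat x_n-z_n\|\le3D$.

Put $p^i=J_i\hat x_n$ and $a=\|\hat x_n-p\|$. By monotonicity,

$$\lambda\langle\hat x_n-p,y_k-p\rangle\le\langle g_k,y_k-\hat x_n\rangle+3Da .$$

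The mean of the tuples $y_k$ is $\hat x_n-v_m/m$. Average over $k$ and apply (10) with $u=\hat x_n$. With $t=D/m$ we obtain $a^2\le4at+\frac92t^2$. Thus $a\le5t\le10d_n/m$. ∎

**Theorem 3.1.** *For Algorithm 3.1, the sequences $z_n$ and $\hat x_n$ converge strongly to $P_S(z_0)$. With $K$ and $\hat x$ as in Theorem 2.1,*

$$\Big(\frac1N\sum_i\varrho_i(\hat x)^2\Big)^{1/2}\le\frac{10R}{\sqrt{mK}} .$$

*Proof.* Repeat the proof of Theorem 2.1, using Lemma 3.1 in place of Lemma 2.2. ∎

## 4. Optimality of the two methods

In this section $H$ is infinite-dimensional. Translation and the rescaling $A(x)\mapsto R^{-1}A(Rx)$ allow us to take $z_0=0$ and $R=1$.

A *$(K,\tau)$-method* runs for $K$ rounds. In each round, processor $i$ evaluates $A_i$ at $\tau$ successive points of $H$. Each point may be any measurable function of a common random seed, all values obtained by all processors in earlier rounds, and the processor's own earlier values in the current round. The output $x$ is a measurable function of the seed and all values. Memory, arithmetic and message length are unrestricted.

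Define

$$E_\infty(N,K,\tau)=\inf_{\text{methods}}\ \sup_{\text{systems}}\ \mathbb E\max_i\|A_i(x)\|,$$

where the systems consist of $N$ monotone 1-Lipschitz operators with a common zero in the unit ball. Define $E_2$ in the same way, with the root mean square in place of the maximum.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all integers $K,\tau\ge1$ and $N\ge2$,*

$$c\Big(\frac1K+\frac1{\sqrt{K\tau}}\Big)\le E_2\le C\Big(\frac1K+\frac1{\sqrt{K\tau}}\Big),\qquad E_\infty\le C\Big(\frac1K+\frac1{K^{1/2}\tau^{1/4}}\Big).$$

*If $N\ge10^7K^3\tau$, then also*

$$E_\infty\ge c\Big(\frac1K+\frac1{K^{1/2}\tau^{1/4}}\Big).$$

*The upper bounds are attained by deterministic methods. The lower bounds hold even for 1-inverse-strongly monotone operators.*

We borrow four devices for the lower bounds: a chain split between two processors [14], flat regions combined with random rotations [15], the hiding of relevant indices among many others [16], and a shift operator [17].

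The additional device is a *gate*. Along an ordinary chain of constraints, an approximate solution can let its coordinates decay slowly to zero. A gate stops this decay by forbidding intermediate values of one coordinate. It necessarily reveals a weak force in some direction, so we hide it among many decoy equations showing the same kind of force. A long shift makes the decoys consistent with the rest of the system, and its cost produces the exponent $1/4$.

**Lemma 4.1 (gate).** *Let $\ell\ge40$ and $\delta=8/\ell$. There is a nonexpansive map $\Phi:\mathbb R^2\to\mathbb R^2$ such that*

*i. $\Phi(\nu,\xi)=(\nu+\delta(5-\nu)_+,\ \xi)$ whenever $\xi\le1$;*

*ii. $\Phi(\ell,\ell)=(\ell,\ell)$;*

*iii. $\|(\nu,\xi)-\Phi(\nu,\xi)\|\ge1/3$ whenever $\ell/4\le\xi\le3\ell/4$ and $|\nu-\xi|\le1/3$.*

*Proof.* Put $\kappa=4/\ell$ and prescribe $G=I-\Phi$ on three disjoint sets:

$$G(\nu,\xi)=(-g,0),\quad g=\delta(5-\nu)_+,\qquad\text{for }\xi\le1,$$

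$$G(t,t)=(-1,1-\kappa)\quad\text{for }\ell/4\le t\le3\ell/4,\qquad G(\ell,\ell)=0 .$$

Nonexpansiveness means $2\langle G(p)-G(p'),p-p'\rangle\ge\|G(p)-G(p')\|^2$. This is clear when $p,p'$ lie in the same set. There are three other cases.

For $(\nu,\xi)$ and $(\ell,\ell)$, the inner product is $g(\ell-\nu)\ge g^2$, and the squared norm is $g^2$.

For $(t,t)$ and $(\ell,\ell)$, the inner product is $\kappa(\ell-t)\ge1$, and the squared norm is at most $2$.

For $(t,t)$ and $(\nu,\xi)$, the squared norm is at most $2+g^2$. Since $\xi\le1$ and $\kappa t\le3$, the inner product is

$$(g-1)(t-\nu)+(1-\kappa)(t-\xi)\ge g(t-\nu)+\nu-4 .$$

The right side is at least $1+g^2$. This is immediate if $\nu\ge5$. If $\nu<5$, it follows from $\delta(t-5)\ge1$, because

$$g(t-\nu)=\delta(t-5)(5-\nu)+g(5-\nu)\ge5-\nu+g^2 .$$

By Kirszbraun's theorem, a nonexpansive map from a subset of $\mathbb R^2$ into $\mathbb R^2$ has a nonexpansive extension to the plane. For this extension, $G$ is 2-Lipschitz and $\|G(t,t)\|\ge1$ on the segment. This gives (iii). ∎

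We now construct the systems. Their parameters are positive integers $m,N'$ and a number $\delta\in(0,1]$, specified below. Put

$$L=K\tau+1,\qquad\gamma=\frac1{16mL},\qquad\ell=40m,\qquad\Gamma=\{m,2m,\dots\}\cap[1,K].$$

Choose a subspace $X=X_1\oplus X_2\oplus X_3$ of $H$, where the sum is orthogonal, $\dim X_1=\dim X_2=d$ is large, and $X_3$ has a fixed orthonormal basis $f_1,\dots,f_{N'}$. Choose the following independently and uniformly at random:

- an orthonormal family $a_1,\dots,a_L$ in $X_1$;
- an orthonormal family $u_1,\dots,u_{K+1}$ in $X_2$;
- an injection $\pi:\Gamma\to\{1,\dots,N'\}$.

For $y\in X$ write $\alpha_t=\langle y,a_t\rangle$, $\xi_j=\langle y,u_j\rangle$ and $\nu_p=\langle y,f_p\rangle$. We use four kinds of maps on $X$.

*Links.* Let $w_j=\ell$ for $j\in\Gamma$ and $w_j=\sqrt m$ otherwise. Put $\eta_j=\xi_j/w_j$ and $\eta_0=1$. Link $j$ is the constraint

$$\eta_j\ge\eta_{j-1}-2\gamma,\qquad j=\overline{1,K+1}.$$

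Let $P_{\rm odd}$ and $P_{\rm even}$ be the projections onto the sets defined by the odd and the even links. Links of equal parity involve disjoint coordinates.

*Ties.* Let $P_{\rm tie}$ be the projection onto $\{y:|\nu_{\pi(j)}-\xi_j|\le1/8\text{ for all }j\in\Gamma\}$. These constraints also involve disjoint coordinates.

*Decoys.* Put $c_0=5\sqrt\delta+L\gamma$ and

$$\Psi(y)=c_0a_1+\sum_{t<L}(\alpha_t-\gamma)_+a_{t+1},\qquad\theta(y)=5-\frac{(\alpha_L-\gamma)_+}{\sqrt\delta}.$$

The map $D_p$ replaces the $X_1$-component of $y$ by $\Psi(y)$, replaces $\nu_p$ by

$$\nu_p+\delta(\theta-\nu_p)_+=\max\{\nu_p,\ (1-\delta)\nu_p+\delta\theta\},$$

and leaves the rest unchanged. It is nonexpansive. Indeed, if $\Delta$ denotes the difference between two arguments, then $\|\Delta\Psi\|^2\le\sum_{t<L}|\Delta\alpha_t|^2$. The squared difference of the new $p$-th coordinates is at most

$$|\Delta\nu_p|^2+\delta|\Delta\theta|^2\le|\Delta\nu_p|^2+|\Delta\alpha_L|^2 .$$

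*Gates.* When $\delta=8/\ell$ and $j\in\Gamma$, the map $Q_j$ replaces the $X_1$-component by $\Psi(y)$, applies $\Phi$ to $(\nu_{\pi(j)},\xi_j)$, and leaves the rest unchanged. It is also nonexpansive.

Finally, put

$$s'=\sum_{t=1}^L\big(c_0-(t-1)\gamma\big)a_t,\qquad s''=\sum_{j=1}^{K+1}w_ju_j+\ell\sum_{j\in\Gamma}f_{\pi(j)} .$$

Then $\Psi(s')=s'$ and $\theta(s')=0$. We define three families $U_1,\dots,U_N$, each with a common fixed point $s$ of norm at most $\rho$.

**Family I.** Take $m=K+1$ and $N'=\delta=1$, so that $\Gamma=\emptyset$. Give $P_{\rm odd}$ to $\lfloor N/2\rfloor$ processors and $P_{\rm even}$ to the others. Here $s=s''$ and $\rho=K+1$.

**Family II.** With the same parameters and the same division of processors, use $D_1$ and the projection onto $\{\nu_1=0\}$. Here $s=s'$ and $\rho=6\sqrt L$.

**Family III.** Assume $N\ge10^7K^3\tau$, and take $m=\lceil\sqrt\tau\,\rceil$, $N'=N-3$ and $\delta=8/\ell$. Three processors receive $P_{\rm odd}$, $P_{\rm even}$ and $P_{\rm tie}$. Number the others by $p=\overline{1,N'}$. Processor $p$ receives $Q_j$ if $p=\pi(j)$, and $D_p$ otherwise. Here $s=s'+s''$. Since $c_0^2\le6/m$, $L\le2Km^2$ and $|\Gamma|\le K/m$,

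$$\|s\|^2\le Lc_0^2+(K+1)m+2|\Gamma|\ell^2\le3214\,Km .$$

We may therefore take $\rho=57\sqrt{Km}$.

In each case, let $B$ be the closed ball of radius $2\rho$ about the origin in $X$, and set

$$A_i=\tfrac12(I-U_iP_B). \tag{11}$$

These operators are firmly nonexpansive on $H$, that is, 1-inverse-strongly monotone, and they vanish at $s$.

**Lemma 4.2.** *In each family, if $y=P_B(x)$ satisfies $|\xi_{K+1}|\le\gamma$ and $|\alpha_L|\le\gamma$, then $\max_i\|A_i(x)\|\ge1/64$.*

*Proof.* We first show that

$$\|y-U_iy\|\le4\|x-U_iy\|=8\|A_i(x)\|. \tag{12}$$

Projecting $x$ onto $X$ preserves $y$ and does not increase $\|x-U_iy\|$, so we may assume $x\in X$. The case $x\in B$ is trivial. Otherwise $x-y$ is a positive multiple of $y$ and $\|y\|=2\rho$. Hence

$$\|x-U_iy\|\ge\|x-s\|-\|y-s\|\ge\frac{\langle x-y,y-s\rangle}{\|y-s\|}\ge\frac13\|x-y\|,$$

which gives (12).

Suppose now that $\|y-U_iy\|\le1/8$ for all $i$. By (12), it suffices to derive a contradiction. In Family II we would have both $|\nu_1|\le1/8$ and $(5-\nu_1)_+\le1/8$, which is impossible.

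In Families I and III, put $b_j=(\eta_{j-1}-\eta_j-2\gamma)_+$. The affine function defining each link has a gradient of squared norm at most $2/m$. Thus

$$\sum_jb_j^2\le\frac2m\big(\|y-P_{\rm odd}y\|^2+\|y-P_{\rm even}y\|^2\big)\le\frac1{16m}.$$

By the Cauchy–Schwarz inequality,

$$\eta_{j'}\ge\eta_j-\tfrac14-2\gamma m\ge\eta_j-\tfrac38\qquad\text{whenever }0\le j'-j\le m. \tag{13}$$

For $j\in\Gamma$, the residual of $P_{\rm tie}$ gives $|\nu_{\pi(j)}-\xi_j|\le(1+\sqrt2)/8<1/3$. The residual of $Q_j$ and Lemma 4.1(iii) then give $\eta_j\notin[1/4,3/4]$.

Starting from $\eta_0=1$ and using (13) repeatedly, we obtain $\eta_j>3/4$ for every $j\in\Gamma\cup\{0\}$. The index $K+1$ exceeds the largest of these indices by at most $m$. Therefore $\xi_{K+1}\ge\eta_{K+1}\ge3/8>\gamma$, a contradiction. ∎

**Lemma 4.3.** *In each family, if $d$ is large enough, the output of any $(K,\tau)$-method satisfies the hypothesis of Lemma 4.2 with probability at least $1/2$.*

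*Proof.* Fix the random seed. Number the evaluations of each processor by $t=\overline{1,K\tau}$, so that evaluation $t$ belongs to round $k=\lceil t/\tau\rceil$. Consider an *ideal run*, in which evaluation $t$ is answered by (11) after these changes:

- links $j>k$ and ties $j\ge k$ are deleted;
- each $Q_j$ with $j\ge k$ is replaced by $D_{\pi(j)}$;
- the terms $(\alpha_{t'}-\gamma)_+a_{t'+1}$ with $t'\ge t$ are deleted from $\Psi$, and $\theta$ is replaced by $5$.

By induction, query $t$ in the ideal run is a function of the $a_{t'}$ with $t'<t$ and the $u_j,\pi(j)$ with $j<k$. A processor holding link $k$ may in addition use $u_k$. Call the remaining random objects *hidden* from that query. Likewise, $a_L$ and $u_{K+1}$ are hidden from the output.

Call the ideal run *good* if the following two conditions hold.

(a) For every query and for the output, the projection $y$ onto $B$ has inner product at most $\gamma$ in absolute value with every hidden vector.

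(b) For every query of the tie processor in Family III, this projection satisfies $|\nu_{\pi(j)}|\le1/16$ for every hidden $\pi(j)$.

Conditionally on the objects that are not hidden, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-L$. Its squared inner product with $y$ has expectation at most $4\rho^2/(d-L)$. The number of conditions in (a) does not depend on $d$. So (a) fails with probability at most $1/10$ when $d$ is large.

A point of $B$ has at most $1024\rho^2$ coordinates with $|\nu_p|>1/16$. Each hidden $\pi(j)$ is conditionally uniform on at least $N'-K$ indices. Hence (b) fails with probability at most

$$K\tau\cdot\frac Km\cdot\frac{1024\rho^2}{N'-K}=\frac{1024\cdot57^2\,K^3\tau}{N-3-K}<\frac25 .$$

The ideal run is therefore good with probability at least $1/2$.

In a good run, every answer equals the true one. Indeed, a deleted link of the queried processor involves only hidden vectors: its index is at least $k+2$ if the processor holds link $k$, and at least $k+1$ otherwise. It is thus satisfied at $y$. Deleted ties are satisfied by (a) and (b). Since the constraints of each projection involve disjoint coordinates, these deletions do not change its value.

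Furthermore, the deleted terms of $\Psi$ vanish and $\theta(y)=5$. Lemma 4.1(i) then gives $Q_j(y)=D_{\pi(j)}(y)$ for $j\ge k$. By induction on $t$, the actual run coincides with the ideal run. Condition (a) for the output completes the proof. ∎

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, for every method each family contains a fixed system on which the expected largest residual is at least $1/128$. Rescaling by $\rho$ puts a solution in the unit ball and gives

$$E_\infty\ge\frac1{128\rho}.$$

In Families I and II, each of the two operators is held by at least $N/3$ processors. For these families we therefore also have $E_2\ge1/(128\sqrt3\,\rho)$. The three values of $\rho$ have orders $K$, $(K\tau)^{1/2}$ and $K^{1/2}\tau^{1/4}$. This proves the lower bounds.

For the upper bounds, first let $\tau\ge40$. Run $\lfloor K/m\rfloor\ge K/(2m)$ stages, with

$$m=\min\{K,\lfloor\sqrt{\tau/40}\rfloor\}\ \text{ in Algorithm 2.1},\qquad m=\min\{K,\lfloor\tau/40\rfloor\}\ \text{ in Algorithm 3.1}.$$

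By Lemma 2.3, each inner step fits into one round. Theorems 2.1 and 3.1, together with (4), bound the respective residuals by $20\sqrt2/\sqrt{mK}$, as required.

If $\tau<40\le K$, take $m=1$ and spread each inner step over 40 rounds. If $K<40$, the initial point already has residuals at most $1$. These cases affect only the constant $C$. ∎

**Remark 4.1.** Suppose that one exchange takes as long as $h\ge1$ evaluations, so that the running time is $K(\tau+h)$. Let $\varepsilon/R$ be below a sufficiently small absolute constant. The least time that guarantees largest residual $\varepsilon$ for all $N$ has order

$$h\,\frac R\varepsilon+\sqrt h\,\frac{R^2}{\varepsilon^2}.$$

The upper bound follows from Theorem 4.1 with $\tau=\lceil h\rceil$. The lower bound follows from that theorem and $K(\tau+h)\ge\max\{Kh,\ 2\sqrt h\,K\sqrt\tau\}$. For the root mean square residual, the corresponding time is $hR/\varepsilon+R^2/\varepsilon^2$.

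**Remark 4.2.** Some condition on $N$ is needed in (2). Since $E_2\le E_\infty\le\sqrt N E_2$, the largest residual has the order (3) when $N\ge2$ is bounded. When $\tau=K$, the order (2) therefore requires $N\gtrsim\sqrt K$. If $\tau$ is bounded or $\tau\ge K^2$, the two orders coincide, and Algorithm 2.1 is order optimal for every $N\ge2$.

## 5. Conclusion

Local corrections in the parallel projection-proximal method reduce the number of exchanges from $O(R^2/\varepsilon^2)$ to $O(R/\varepsilon)$, uniformly in $N$, while preserving strong convergence. For Lipschitz monotone systems with exact data in infinite dimensions, we have determined the number of evaluations that this reduction requires, up to absolute constants. With the minimal order of communication, each processor needs order $(R/\varepsilon)^2$ evaluations for the root mean square residual, and order $(R/\varepsilon)^3$ for a bound on the largest residual that holds for all $N$. We have not determined $E_\infty$ in general for growing $N$ below the threshold $10^7K^3\tau$, and we do not claim that this threshold is sharp.
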